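# From fewer to more factors than series: The limits of scalar identification in score-driven factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many factors a score-driven model for $n$ series can identify up to a common scalar, apart from signs and labels. The model has constant unrestricted loadings, Gaussian or Student-$t$ noise, and diagonal updating and autoregressive matrices. Its score is scaled by the power $-\beta$, $0<\beta<1$, of the possibly singular Fisher information. Suppose that there are at least two factors, and that those sharing an autoregressive coefficient form groups of sizes $m_1\ge\dots\ge m_p$. If $p\ge2$, $m_1+m_2\le n$ and $\sum_k m_k(m_k+1)\le n(n+1)$, the loadings and both diagonal matrices are globally identified up to a scalar for almost all loadings and updating coefficients. Otherwise they never are. The largest number of factors is therefore exactly $n(n+1)/2$. The upper bound persists for every observation density with $n$ time-varying parameters and every scaling that acts on the eigenvalues of the information matrix. Two constructions exceed it at generic parameter values. With $n\ge3$ and distinct autoregressive coefficients, adding a diagonal term to the scaling matrix identifies any larger number of factors. With score-driven loadings, scalar autoregressions and positive updating coefficients, any number of factors above $n$ is identified, even when $n=1$.

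**Keywords:** Identification, Factor models, Score-driven models, Singular Fisher information, Ledermann bound.

## 1 Introduction

Factor models are usually written with fewer factors than series, but many dynamic specifications do not fit this description. A panel in which each series has a slow and a fast component has twice as many factors as series. A model with one global factor and one factor per industry may have linearly dependent loadings. Before such components are interpreted, one needs to know whether the distribution of the data determines them.

We study this question for the score-driven models of Creal et al. (2013) and Harvey (2013). Buccheri, Corsi and Dzuverovic (2024), henceforth BCD, consider $r<n$ factors and scale the score by a fractional power of the Fisher information. They argue that the model is identified up to one multiplicative constant when the updating matrix is diagonal and the information matrix is not block diagonal. This would fix both the direction of each loading vector and its size relative to the others, without any restriction on the loadings. We ask how far this property extends.

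Our main result is a complete answer for constant loadings, Gaussian or Student-$t$ noise, and diagonal updating and autoregressive matrices. For each loading matrix we give three conditions. If they hold, scalar identification holds for almost all updating coefficients, and if one fails, it holds for none. For generic loadings the conditions reduce to a counting rule, which allows as many as $n(n+1)/2$ factors and no more. The rule plays the part that the bound of Ledermann (1937) plays in static factor analysis, where generic global identification was established by Bekker and ten Berge (1997).

Our second result locates the source of the limit. It holds for any observation density with $n$ time-varying parameters and any scaling that acts on the eigenvalues of the information matrix. Changing the exponent or letting the information vary over time therefore cannot remove it. Two other changes do. The first adds a diagonal term to the scaling matrix, and needs three series and distinct autoregressive coefficients. The second makes the loadings score-driven, with scalar autoregressions as in the application of BCD. For generic parameters with positive updating coefficients, even a single series then identifies arbitrarily many factors.

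The closest work is that of BCD. Their derivation uses the rule $(TMT')^\beta=T^\beta M^\beta(T^\beta)'$, which fails in general: for orthogonal $T$, the left side is $TM^\beta T'$. We therefore do not rely on it, and we work directly with the distribution of the observations. Artemova (2023) obtains identification by constraining the loadings to be orthogonal. Barigozzi and D'Innocenzo (2026) treat large panels and identify the score-driven parameters up to invertible transformations of the factors. These papers concern models with few factors.

Some of our ingredients are classical. Distinct autoregressive roots determine the directions of the loadings through the residues of the transfer function (Gilbert, 1963), and lagged covariances can separate more sources than sensors (De Lathauwer and Castaing, 2008). In both cases each factor keeps a free scale, which is the indeterminacy that scalar identification is meant to remove. Linear independence of outer products, which appears in our third condition, also governs the uniqueness of frame scalings (Cahill and Chen, 2013). For repeated roots, the counting rule uses a theorem of Carlini et al. (2012) on quadrics.

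Section 2 describes the model and an invariance created by singular information. Section 3 gives the identification criterion and the counting rule. Section 4 contains the general upper bound and the two constructions. Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Identification with regular *versus* singular Fisher information

For $t\ge1$, let

$$
y_t=\Lambda f_t+\epsilon_t,\qquad f_{t+1}=c+As_t+Bf_t,\qquad s_t=\mathcal I^{-\beta}\nabla_t. \tag{2.1}
$$

The number of factors $r\ge2$ and the exponent $\beta\in(0,1]$ are given. The unknown parameters are:

- a non-zero $n\times r$ matrix $\Lambda$, with columns $\lambda_i$;
- $A=\operatorname{diag}(a_1,\dots,a_r)$ with $a_i\ne0$, and $B=\operatorname{diag}(b_1,\dots,b_r)$ with $|b_i|<1$;
- the intercept $c$ and a non-random starting value $f_1$;
- the law of the i.i.d. noise $\epsilon_t$, which is centered Gaussian or Student-$t$ with a positive definite covariance matrix.

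Let $u_t$ be minus the gradient of the log-density of the noise at $\epsilon_t$, and let $J=\mathbb E[u_tu_t']$, which is positive definite. The score and the Fisher information are $\nabla_t=\Lambda'u_t$ and $\mathcal I=\Lambda'J\Lambda$.

We do not require $r<n$, so $\mathcal I$ may be singular. Powers of a positive semidefinite matrix act on its positive eigenvalues and leave its zero eigenvalues at zero, as in the generalized inverse square root of Creal et al. (2014). In particular, $\mathcal I^0$ is the projection onto the range of $\mathcal I$. Since $\nabla_t$ lies in that range, $s_t$ is also the limit of $(\mathcal I+\eta I)^{-\beta}\nabla_t$ as $\eta\downarrow0$.

Two parameter values are *equivalent* if they give the same law to $\{y_t\}$. Let $q>0$ and let $P$ be a signed permutation matrix. Replacing $f_t$ by $q^{-1}P'f_t$ always gives an equivalent value, with

$$
\bar\Lambda=q\Lambda P,\qquad \bar A=q^{2\beta-2}P'AP,\qquad \bar B=P'BP. \tag{2.2}
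$$

We call (2.2) a *scalar transformation*. A parameter value is *scalar identified* if every equivalent value satisfies (2.2). This is a global property. It implies that the centered factors are determined up to the map $q^{-1}P'$. Their levels are also determined if $\Lambda$ has full column rank. Otherwise, any constant vector in $\ker\Lambda$ can be added to them.

It is convenient to write

$$
L=J^{1/2}\Lambda=(l_1,\dots,l_r),\qquad F=LL',\qquad \xi_t=J^{-1/2}u_t.
$$

The singular value decomposition of $L$ gives

$$
s_t=L'F^{-\beta}\xi_t,\qquad \mathcal I^{1-\beta}=L'F^{-\beta}L. \tag{2.3}
$$

**Proposition 2.1.** *Equivalent parameter values have the same noise law and, for every real $b$, the same matrix*

$$
R(b)=\sum_{i:\,b_i=b}a_i\,l_il_i'F^{-\beta}.
$$

**Proposition 2.2.** *Let $T$ be non-singular and suppose that*

$$
TB=BT,\qquad \Lambda TT'\Lambda'=\Lambda\Lambda',\qquad T^{-1}A(T^{-1})'\ \text{is diagonal}. \tag{2.4}
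$$

*Then $\bar f_t=T^{-1}f_t$ follows an equivalent model, with $\bar\Lambda=\Lambda T$, $\bar A=T^{-1}A(T^{-1})'$ and $\bar B=B$.*

When $\mathcal I$ is non-singular, the second equation in (2.4) forces $T$ to be orthogonal. When $\mathcal I$ is singular, it has further solutions, and these limit the number of factors.

## 3 Scalar identification

Group the factors according to the value of $b_i$. Let there be $p$ groups, of sizes $m_1\ge\dots\ge m_p$, and let $\Lambda_k$, $L_k$ and $A_k$ be the submatrices belonging to group $k$. A matrix commutes with $B$ exactly when it is block diagonal with respect to these groups. We consider three conditions.

**Assumption 1.** *The matrix $B$ is not a multiple of the identity.*

**Assumption 2.** *No reordering of the factors makes $\mathcal I^{1-\beta}$ block diagonal.*

**Assumption 3.** *If $X_1,\dots,X_p$ are symmetric and $\sum_k\Lambda_kX_k\Lambda_k'=0$, then every $X_k$ is zero.*

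For $\beta<1$, each of $\mathcal I$ and $\mathcal I^{1-\beta}$ is a polynomial in the other, so Assumption 2 is the condition that BCD place on $\mathcal I$. Assumption 3 holds whenever $\Lambda$ has full column rank. Conversely, it implies that each $\Lambda_k$ has full column rank, as one sees by taking $X_k=vv'$.

When the $b_i$ are distinct, Assumption 3 says that the matrices $l_il_i'$ are linearly independent. Their Gram matrix is the entrywise square $\mathcal I\circ\mathcal I$. In this case the assumption asks that $\mathcal I\circ\mathcal I$ be non-singular, which is possible even if $\mathcal I$ is singular.

We first describe all the equivalent models.

**Proposition 3.1.** *Let Assumptions 1 and 2 hold, and let each $\Lambda_k$ have full column rank. For Lebesgue almost every $A$, the equivalent triples $(\bar\Lambda,\bar A,\bar B)$ are exactly those of Proposition 2.2 and their scalar transformations. If the $b_i$ are distinct, this holds for every $A$.*

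Thus, with distinct $b_i$, the squared column multipliers compatible with the data are, up to a common constant, the points of the bounded convex set

$$
\Big\{x\in(0,\infty)^r:\ \sum_i x_i\lambda_i\lambda_i'=\Lambda\Lambda'\Big\}.
$$

Its dimension is $r-\operatorname{rank}(\mathcal I\circ\mathcal I)$. In this case only relative scales can be lost. With repeated $b_i$, factors in the same group can also be mixed.

**Theorem 3.2.** *Let $\beta\in(0,1]$, and fix $\Lambda$, $B$ and the noise law.*

*(i) Under Assumptions 1–3, the model is scalar identified for almost every $A$, and for every $A$ if the $b_i$ are distinct.*

*(ii) If any of the three assumptions fails, then for every $A$ there is a continuum of equivalent parameter values, no two of which are related by a scalar transformation.*

The theorem applies to every loading matrix, including sparse ones, while the competing loadings are unrestricted. For generic loadings it becomes a counting rule.

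**Theorem 3.3.** *Let $\beta\in(0,1)$, or let $\beta=1$ and $r>n$. Fix $B$ and the noise law. If*

$$
p\ge2,\qquad m_1+m_2\le n,\qquad \sum_{k=1}^p m_k(m_k+1)\le n(n+1), \tag{3.1}
$$

*then, for almost every $\Lambda$, the model is scalar identified for almost every $A$. If (3.1) fails, it is not scalar identified for any $\Lambda$ and $A$.*

*In particular, scalar identification requires $r\le n(n+1)/2$. If the $b_i$ are distinct, this inequality is sufficient for almost every $\Lambda$ and every $A$.*

With $\beta=1$ and loadings of full column rank, $\mathcal I^0=I$ and Assumption 2 fails. This agrees with the observation of BCD that inverse Fisher scaling does not give scalar identification. Theorem 3.3 shows that the generalized inverse behaves differently once there are more factors than series.

## 4 Generalizations

### 4.1 Nonlinear models and other functions of the information

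Let the conditional density of $y_t$ depend on the factors through $\theta_t=\Lambda f_t\in\mathbb R^n$, and in any way on time and on past observations. Here $n$ counts the time-varying parameters. Let $u_t$ be the score with respect to $\theta_t$, and let $J_t$ be its conditional second moment, assumed finite. Consider

$$
f_{t+1}=c+A\,\psi(\Lambda'J_t\Lambda)\,\Lambda'u_t+Bf_t, \tag{4.1}
$$

where an arbitrary function $\psi:[0,\infty)\to\mathbb R$ is applied to the eigenvalues. The matrices $\Lambda$, $A$ and $B$ range over the same sets as before.

**Theorem 4.1.** *Suppose that Assumption 3 fails, as it does whenever $r>n(n+1)/2$. Then model (4.1) has a continuum of equivalent parameter values with the same $\Lambda\Lambda'$ and different values of $\det A$. No two of them differ only by a common scalar, signs and labels.*

The proof uses the form of the scaling and the constancy of the loadings. The next two subsections show that neither can be dropped.

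### 4.2 A scaling without a bound on the number of factors

Return to (2.1) and replace the scaled score by

$$
s_t=\big[\mathcal I^{-\beta}+(\operatorname{diag}\mathcal I)^{-\beta}\big]\nabla_t, \tag{4.2}
$$

where $\operatorname{diag}\mathcal I$ is the diagonal part of $\mathcal I$. This adds no parameter. The recursion still does not depend on the order of the series, and (2.2) still gives equivalent models.

**Theorem 4.2.** *Let $\beta\in(0,1]$, $n\ge3$ and $r\ge n(n+1)/2$, and let the $b_i$ be distinct. With the scaling (4.2), the model is scalar identified for almost every $\Lambda$ and every $A$.*

### 4.3 Score-driven loadings

We now keep the power scaling and let the loadings move:

$$
\begin{aligned}
y_t&=\Lambda_tg_t+\epsilon_t,\\
\Lambda_{t+1}&=(1-\phi)\Lambda_*+\kappa\,u_tg_t'+\phi\Lambda_t,\\
g_{t+1}&=(1-b)g_*+A(\Lambda_t'J\Lambda_t)^{-\beta}\Lambda_t'u_t+bg_t.
\end{aligned} \tag{4.3}
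$$

The matrix $u_tg_t'$ is the unscaled score of the loadings. Apart from the number of factors, these are the recursions that BCD fit to stock returns.

The noise and $A$ are as in Section 2. The parameter space also requires $\kappa>0$, $b,\phi\in(0,1)$ and $\operatorname{rank}\Lambda_*=n$. The starting values are non-random and unknown. The following condition is imposed on the true value only.

**Assumption 4.** *The $a_i$ are positive and distinct, and $b\ne\phi$. The $(n+1)\times r$ matrix obtained by appending the row $g_*'$ to $\Lambda_*$ has rank $n+1$ and no zero column.*

When $r>n$, this holds at almost all parameter values with positive $a_i$.

**Theorem 4.3.** *Let $\beta\in(0,1)$ and $r>n\ge1$. Under Assumption 4, every equivalent parameter value of (4.3) has the same noise law, $b$ and $\phi$, and satisfies*

$$
\bar\Lambda_*=q\Lambda_*P,\qquad \bar g_*=q^{-1}P'g_*,\qquad \bar A=q^{2\beta-2}P'AP,\qquad \bar\kappa=q^2\kappa
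$$

*for some $q>0$ and some signed permutation matrix $P$.*

If both models start at their starred values, it follows that $\bar\Lambda_t=q\Lambda_tP$ and $\bar g_t=q^{-1}P'g_t$ for all $t$.

The factors in (4.3) share one autoregressive coefficient. With constant loadings, Theorem 3.2 would rule out scalar identification of even two such factors. Theorem 4.3 gives it for every $r>n$, however small $\kappa$ is.

## 5 Examples

Let $n=2$, $J=I$ and $\beta\in(0,1)$, and take distinct $b_i$. Consider

$$
\Lambda^{(3)}=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix},\qquad
\Lambda^{(4)}=\begin{pmatrix}1&0&1&1\\0&1&1&-1\end{pmatrix}.
$$

Neither information matrix is block diagonal. The first model satisfies Assumption 3, so two series identify its three factors up to a scalar.

In the second model, $\Lambda^{(4)}X\Lambda^{(4)\prime}=0$ for $X=\operatorname{diag}(2,2,-1,-1)$. Take $-1/2<h<1$. Multiply the first two columns by $\sqrt{1+2h}$ and the last two by $\sqrt{1-h}$, and divide the corresponding $a_i$ by $1+2h$ and $1-h$. By Proposition 2.2 the new model is equivalent. The relative size of the two pairs of loadings can therefore take any positive value.

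Next take $\Lambda^{(3)}$ with $b_1=b_2\ne b_3$, so that $m_1+m_2>n$. Assumption 3 fails with $X_1=\mathbf 1\mathbf 1'$ and $X_2=-1$, where $\mathbf 1=(1,1)'$. The resulting transformations have a first block $T_1$ with $T_1T_1'=I+h\mathbf 1\mathbf 1'$. For $h\ne0$ this matrix is not diagonal, so the first two factors are mixed.

For a panel of $n=8$ series, the size used in the macroeconomic application of BCD, rule (3.1) gives the following limits when all groups have the same size.

| Factors per group | 1 | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|---|
| Largest scalar identified $r$ | 36 | 24 | 18 | 12 | none |

Finally, consider the constant-loading specifications of BCD. Their simulation design has $B=\operatorname{diag}(0.9,0.7)$, and Theorem 3.2 confirms that it is scalar identified among models with diagonal $B$. Their empirical specification has a common autoregressive coefficient and violates Assumption 1. With loadings of full column rank and Assumption 2, giving just one factor a different coefficient restores identification for almost every $A$.

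## 6 Conclusions

With constant loadings and diagonal dynamics, fractional Fisher scaling can identify up to $n(n+1)/2$ factors up to a scalar. The exact limit depends on how many factors share an autoregressive coefficient. No other function of the eigenvalues of the information raises the maximum. A diagonal term in the scaling, or score-driven loadings, removes it under the conditions of Theorems 4.2 and 4.3.

These are statements about the distribution of the data, with $r$ and $\beta$ given. They do not imply precise estimates in samples of ordinary length. Linear systems with many more real roots than outputs are known to be ill-conditioned (Sun et al., 2023), and we have not studied estimation here.

# Appendix

## A Proofs of the main results

Bars denote the quantities of a competing model, and $\mathcal F_t=\sigma(y_1,\dots,y_t)$.

### A.1 Proof of Propositions 2.1 and 2.2

The conditional law of $y_t$ given $\mathcal F_{t-1}$ has $\Lambda f_t$ as its unique center of symmetry. In equivalent models, $\epsilon_t$ is therefore almost surely the same function of the observations. Hence the noise law, $J$ and $\xi_t$ are also the same.

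The $\xi_t$ are i.i.d., with mean zero and identity covariance. Iterating (2.1) and using (2.3) gives

$$
J^{1/2}\,\mathbb E[y_{j+2}\xi_1']=LB^jAL'F^{-\beta}=\sum_b b^jR(b),\qquad j\ge0,
$$

with $0^0=1$. The sequences $(b^j)_{j\ge0}$ for different $b$ are linearly independent. This proves Proposition 2.1.

Now let $T$ be non-singular and commute with $B$. Put $\bar\Lambda=\Lambda T$, $\bar B=B$, $\bar c=T^{-1}c$ and $\bar f_1=T^{-1}f_1$. Suppose that a non-singular diagonal matrix $\bar A$ satisfies

$$
T\bar A\,\bar L'\bar F^{-\beta}=AL'F^{-\beta}. \tag{A.1}
$$

When both models are driven by the same noise, induction gives $\bar f_t=T^{-1}f_t$, so they generate the same observations. In Proposition 2.2 we have $\bar F=F$ and $T\bar AT'=A$, and (A.1) follows. ∎

### A.2 A lemma on generic diagonal matrices

The graph of a symmetric matrix $G$ joins $i\ne j$ when $G_{ij}\ne0$. It is connected exactly when no reordering makes $G$ block diagonal. The first step below is a genericity statement of a kind familiar for graph Laplacians; compare Poignard et al. (2018).

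**Lemma A.1.** *Let $G$ be symmetric with a connected graph. Partition the indices into $p\ge2$ groups, and suppose that the diagonal blocks $G_{kk}$ are positive definite. For almost every diagonal $D$, the following holds: if $E$ is block diagonal for this partition and both $DE$ and $GE$ are symmetric, then $E$ is a multiple of the identity.*

*Proof.* We may assume that $D$ is non-singular. Call a *cell* a connected component of the graph restricted to one group. An *eigenvector of the cell* $C$ is a non-zero $v\in\mathbb R^C$ with $D_Cv=\theta G_{CC}v$ for some $\theta$. Since $G_{CC}$ is positive definite, there is a basis of such vectors, with real non-zero eigenvalues $\theta$.

*Step 1. For fixed non-zero $z\in\mathbb R^C$ and almost every $D_C$, no eigenvector of $C$ is orthogonal to $z$.*

Suppose that $v$ is such an eigenvector, with unit length and support $S$. If $S=C$, then $v$ lies in the hyperplane $z^\perp$. If $S\ne C$, the equations indexed by $C\setminus S$ give $G_{C\setminus S,S}v_S=0$, and this matrix is non-zero because $C$ is connected. In both cases $v_S$ lies in a proper subspace of $\mathbb R^S$ that does not depend on $D$.

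The equations indexed by $S$ give

$$
D_{ii}=\theta\,(G_{SS}v_S)_i/v_i,\qquad i\in S.
$$

The pair $(v_S,\theta)$ ranges over a manifold of dimension at most $|S|-1$, and the right side is smooth on it. Hence $(D_{ii})_{i\in S}$ lies in a null set. There are finitely many $S$, so the claim follows.

*Step 2. Two generic properties.*

All exceptional sets here are semialgebraic, so Fubini's theorem applies. An eigenspace of dimension at least two contains a non-zero vector orthogonal to $z$. By Step 1, each cell therefore has simple eigenvalues for almost every $D$. For fixed $\theta$, $\det(D_C-\theta G_{CC})$ is a non-zero polynomial in $D_C$. Hence, for almost every $D$, different cells also have no eigenvalue in common.

Next let $C\ne C'$ be cells with $G_{CC'}\ne0$. Apply Step 1 to $C'$, taking for $z$ a non-zero row of $G_{CC'}$. For almost every $D_{C'}$, every eigenvector $w$ of $C'$ has $G_{CC'}w\ne0$, and there are finitely many such $w$ up to scale. Apply Step 1 to $C$ with $z=G_{CC'}w$. For almost every $D$ we obtain

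$$
v'G_{CC'}w\ne0\quad\text{for all eigenvectors } v \text{ of } C \text{ and } w \text{ of } C'. \tag{A.2}
$$

*Step 3. Conclusion.*

Take $D$ with the properties of Step 2. The identities $D_kE_k=E_k'D_k$ and $G_{kk}E_k=E_k'G_{kk}$ show that $E_k$ commutes with $G_{kk}^{-1}D_k$, whose eigenvalues are simple. The eigenvectors of the cells, extended by zeros, thus form a basis in which $Ev=e(v)v$.

Symmetry of $GE$ gives $(e(v)-e(w))\,v'Gw=0$. By (A.2), $e$ takes a single value on all the eigenvectors of any two adjacent cells. There are at least two cells, and their adjacency graph is connected. Hence $e$ is constant. ∎

### A.3 Proof of Proposition 3.1

The listed triples are equivalent by Proposition 2.2 and (2.2). For the converse, put $G=\mathcal I^{1-\beta}=L'F^{-\beta}L$ and let $V$ be the range of $L$. The matrix $F^{-\beta}$ is positive definite on $V$, so each $G_{kk}$ is positive definite.

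Take an equivalent model. At the value $b$ belonging to group $k$, the matrix $R(b)=L_kA_kL_k'F^{-\beta}$ has rank $m_k$ and the same range as $L_k$. By Proposition 2.1, $b$ occurs at least $m_k$ times in $\bar B$. Since the $m_k$ sum to $r$, all multiplicities agree.

After relabeling, we therefore have $\bar B=B$ and $\bar L_k=L_kT_k$ with $T_k$ non-singular. Put $T=\operatorname{diag}(T_1,\dots,T_p)$. Canceling $L_k$ on the left of $\bar R(b)=R(b)$ and stacking the results gives

$$
T\bar AT'L'\bar F^{-\beta}=AL'F^{-\beta}.
$$

Let $E=A(T\bar AT')^{-1}$. This matrix is block diagonal, $A^{-1}E$ is symmetric, and

$$
L'\bar F^{-\beta}=E'L'F^{-\beta}. \tag{A.3}
$$

Multiplying (A.3) on the right by $L$ shows that $E'G$, and hence $GE$, is symmetric. Apply Lemma A.1 with $D=A^{-1}$. Outside a null set of $A$ that does not depend on the competing model, $E=eI$ for some $e$. If the $b_i$ are distinct, $E$ is diagonal and $(E_{ii}-E_{jj})G_{ij}=0$, so Assumption 2 gives $E=eI$ for every $A$.

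Both $F$ and $\bar F$ have range $V$, on which $L'$ is injective. Thus (A.3) gives $\bar F^{-\beta}=eF^{-\beta}$, and $e>0$. Writing $e=q^{-2\beta}$, we get

$$
LTT'L'=q^2LL',\qquad T\bar AT'=q^{2\beta}A.
$$

The matrix $T_0=T/q$ satisfies (2.4). Moreover, $\bar\Lambda=q\Lambda T_0$ and $\bar A=q^{2\beta-2}T_0^{-1}A(T_0^{-1})'$, as required. ∎

### A.4 Proof of Theorem 3.2

(i) Assumption 3 makes each $\Lambda_k$ of full column rank, so Proposition 3.1 applies. We also exclude the null set on which some $A_k$ has a repeated entry. This set is empty if the $b_i$ are distinct.

Let $T$ satisfy (2.4). Assumption 3, applied to the blocks of $TT'-I$, shows that $T$ is orthogonal. Since $T_k'A_kT_k$ is diagonal, the columns of $T_k$ are eigenvectors of $A_k$. Hence $T$ is a signed permutation matrix.

(ii) There are three cases.

*Assumption 3 fails.* There is a symmetric $X\ne0$ that commutes with $B$ and satisfies $\Lambda X\Lambda'=0$. For small $h$, put $N=(I+hX)^{1/2}$. Choose an orthogonal $O$, block diagonal for the groups, that diagonalizes $N^{-1}AN^{-1}$. Then $T=NO$ satisfies (2.4), and

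$$
\bar\Lambda\bar\Lambda'=\Lambda\Lambda',\qquad \det\bar A=\frac{\det A}{\det(I+hX)}. \tag{A.4}
$$

The denominator is a non-constant polynomial in $h$, so $\det\bar A$ takes a continuum of values. A scalar transformation that preserves $\Lambda\Lambda'\ne0$ has $q=1$ and preserves $\det A$. This gives the required continuum.

*Assumption 3 holds and Assumption 2 fails.* Split the factors into two non-empty sets for which $\mathcal I^{1-\beta}$ is block diagonal. Let $T$ be diagonal, equal to $h>0$ on the first set and to $1$ on the second. With $\bar L=LT$, we claim that

$$
\bar L'\bar F^{-\beta}=T^{1-2\beta}L'F^{-\beta}.
$$

For $\beta<1$, $T$ commutes with $\mathcal I$. Hence $\bar{\mathcal I}^{-\beta}=T^{-2\beta}\mathcal I^{-\beta}$, which gives the claim. For $\beta=1$, the claim reads $(LT)^+=T^{-1}L^+$, where $+$ denotes the Moore–Penrose inverse. The four Penrose equations hold because $T$ commutes with $L^+L=\mathcal I^0$.

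Thus (A.1) holds with $\bar A=T^{2\beta-2}A$. By Assumption 3 no column of $\Lambda$ is zero, so the matrices $\Lambda T$ lie on different lines through the origin for different $h$. The scalar transformations of one loading matrix lie on finitely many such lines. We again obtain a continuum.

*Assumptions 2 and 3 hold and Assumption 1 fails.* There is a single group, so $L$ has full column rank. Let $V$ be its range, and put $H=LAL'$ and $G=L'F^{-\beta}L$. For small $h$, the matrix $F^\beta+hH$ is positive definite on $V$ and zero on $V^\perp$. Hence

$$
(F^\beta+hH)^{1/\beta}=LXL'
$$

for a positive definite $X$. The matrix $Y=A+hAGA$ is symmetric and, for small $h$, non-singular. As in the first case, choose $T$ such that $TT'=X$ and $\bar A=T^{-1}Y(T^{-1})'$ is diagonal. With $\bar L=LT$,

$$
AL'F^{-\beta}\bar F^{\beta}=AL'F^{-\beta}(F^\beta+hH)=YL'=T\bar A\bar L'.
$$

Multiplying on the right by $\bar F^{-\beta}$ gives (A.1).

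If $H$ were proportional to $F^\beta$, then $LAG=HF^{-\beta}L$ would be proportional to $L$. This would make $G$ diagonal, contrary to Assumption 2. Hence the matrices $\bar F$ for different $h$ are not proportional, and no two of these models are related by a scalar transformation. ∎

### A.5 Proof of Theorem 3.3

If $p=1$, Assumption 1 fails. If $m_1+m_2>n$, there is $(v,w)\ne0$ with $\Lambda_1v=\Lambda_2w$, and $X_1=vv'$, $X_2=-ww'$ violate Assumption 3. If the last inequality in (3.1) fails, the linear map

$$
(X_1,\dots,X_p)\longmapsto\sum_k\Lambda_kX_k\Lambda_k' \tag{A.5}
$$

has a domain of larger dimension than the space of symmetric $n\times n$ matrices, and Assumption 3 again fails. Theorem 3.2(ii) gives the negative statement.

For the positive statement we use Theorem 3.2 of Carlini et al. (2012), in the numbering of the arXiv version. In terms of vector spaces it reads as follows.

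> Let $p\ge2$, $m_1\ge\dots\ge m_p\ge1$ and $m_1+m_2\le n$. For generic subspaces of $\mathbb C^n$ of dimensions $m_1,\dots,m_p$, the quadratic forms vanishing on all of them form a space of dimension $\max\{n(n+1)/2-\sum_km_k(m_k+1)/2,\ 0\}$.

Under (3.1), the map $Q\mapsto(\Lambda_k'Q\Lambda_k)_{k\le p}$ on symmetric matrices is therefore onto for some complex $\Lambda$. Its transpose (A.5) is then injective. So a maximal minor of (A.5) is a non-zero polynomial in $\Lambda$, and Assumption 3 holds for almost every real $\Lambda$.

If $\beta<1$, all entries of $\Lambda'J\Lambda$ are non-zero for almost every $\Lambda$, which gives Assumption 2.

Now let $\beta=1$ and $r>n$. For almost every $\Lambda$, any $n$ columns of $L$ are independent. Suppose that $\mathcal I^0$ were block diagonal, with blocks of sizes $j$ and $r-j$. Then $\ker L$ would split accordingly, and the ranks of the two sets of columns would add up to $n$. But they add up to $\min(n,j)+\min(n,r-j)>n$. Hence Assumption 2 holds here too.

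Theorem 3.2(i) now gives the positive statement. The final claims follow from $\sum_km_k(m_k+1)\ge2r$, with equality when all $m_k=1$. In that case $2\le r\le n(n+1)/2$ also implies $p\ge2$ and $m_1+m_2\le n$. ∎

### A.6 Proof of Theorem 4.1

Take the matrices $T$ from the first case of Section A.4(ii), with $\bar\Lambda=\Lambda T$, $\bar A=T^{-1}A(T^{-1})'$, $\bar c=T^{-1}c$ and $\bar f_1=T^{-1}f_1$.

Suppose that $\bar f_t=T^{-1}f_t$ along a given history. Then $\bar\theta_t=\theta_t$, so the two models have the same conditional density, $u_t$ and $J_t$. Choose a polynomial $\pi$ that agrees with $\psi$ on the eigenvalues of both information matrices. Since $\bar\Lambda\bar\Lambda'=\Lambda\Lambda'$,

$$
\psi(\bar\Lambda'J_t\bar\Lambda)\bar\Lambda'
=\bar\Lambda'\pi(J_t\bar\Lambda\bar\Lambda')
=T'\Lambda'\pi(J_t\Lambda\Lambda')
=T'\psi(\Lambda'J_t\Lambda)\Lambda'.
$$

As $\bar AT'=T^{-1}A$ and $T$ commutes with $B$, we get $\bar f_{t+1}=T^{-1}f_{t+1}$. By induction all conditional densities agree, and (A.4) completes the proof. ∎

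### A.7 Proof of Theorem 4.2

Let $W$ be a symmetric $n\times n$ matrix and let $x_1,\dots,x_r\in\mathbb R^n$. Call $(W,x_1,\dots,x_r)$ *rigid* if:

- $x_i$ and $Wx_i$ are linearly independent for every $i$;
- every symmetric $Y$ with $Yx_i\in\operatorname{span}(x_i,Wx_i)$ for all $i$ belongs to $\operatorname{span}(I,W)$.

*Step 1. Almost every tuple is rigid.*

We first give one example. Let $W$ be diagonal with distinct entries. For the $x_i$, take the $n(n-1)/2$ sums of two different coordinate vectors, and fill the remaining places with the vector of ones.

The sums give $Y_{mj}+Y_{mk}=0$ for distinct $m,j,k$. By symmetry,

$$
Y_{mj}=-Y_{mk}=Y_{jk}=-Y_{mj}.
$$

Since $n\ge3$, $Y$ is diagonal. The vector of ones then gives $Y\in\operatorname{span}(I,W)$.

In general, the conditions on $Y$ are the linear equations $x_i\wedge Wx_i\wedge Yx_i=0$. Their coefficients are polynomials in the tuple, and $I$ and $W$ always solve them. In the example their rank is $n(n+1)/2-2$. A minor of that size, and the Gram determinants of the pairs $(x_i,Wx_i)$, are therefore non-zero polynomials. Outside their zero sets the tuple is rigid.

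*Step 2. For almost every $L$, the tuple $(F^{-\beta},l_1,\dots,l_r)$ is rigid.*

The outer products of vectors span the symmetric matrices, and $r\ge n(n+1)/2$. Hence, for almost every $x=(x_1,\dots,x_r)$, the $x_ix_i'$ span the symmetric matrices. By Step 1 we may also assume that $(W,x)$ is rigid for almost every $W$.

For such $x$, the map $w\mapsto(\sum_iw_ix_ix_i')^{-\beta}$ on $(0,\infty)^r$ is a linear map of full rank followed by a diffeomorphism of the positive definite cone. Preimages of null sets under this map are null. Rigidity is unchanged when the $x_i$ are rescaled. So the claim holds for $L=(\sqrt{w_1}x_1,\dots,\sqrt{w_r}x_r)$ and almost every $(x,w)$. Fixing a suitable $w$ by Fubini's theorem proves Step 2.

*Step 3. Identification.*

Take such an $L$, of rank $n$, and put $W=F^{-\beta}$ and $d_i=|l_i|^{-2\beta}$. Under (4.2), the proof of Proposition 2.1 applies with

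$$
R(b_i)=a_i\,l_il_i'(W+d_iI).
$$

These are $r$ matrices of rank one, at $r$ different values of $b$. After relabeling, an equivalent model therefore has $\bar B=B$ and $\bar l_i=\gamma_il_i$ with $\gamma_i\ne0$. Moreover,

$$
(\bar W+\bar d_iI)l_i=\sigma_i(W+d_iI)l_i,\qquad \sigma_i=\frac{a_i}{\bar a_i\gamma_i^2}.
$$

Taking the inner product with $l_i$ shows that $\sigma_i>0$. Rigidity gives $\bar W=\sigma W+\tau I$ for some $\sigma$ and $\tau$. Independence of $l_i$ and $Wl_i$ then gives $\sigma_i=\sigma$ and $\bar d_i=\sigma d_i-\tau$.

Apply a scalar transformation to the competing model to make $\sigma=1$. The identity $\operatorname{tr}\bar F=\sum_i|\bar l_i|^2$ becomes

$$
\operatorname{tr}\,(W+\tau I)^{-1/\beta}=\sum_i(d_i-\tau)^{-1/\beta}.
$$

On the interval where $W+\tau I$ is positive definite and all $d_i-\tau$ are positive, the left side is strictly decreasing and the right side is strictly increasing. They agree at zero, so $\tau=0$. Hence $\gamma_i=\pm1$ and $\bar a_i=a_i$ for every $i$. ∎

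### A.8 Proof of Theorem 4.3

The transformations in the theorem preserve the law of the data, so we may rescale both models to have $\kappa=\bar\kappa=1$. As in Section A.1, they share the noise law, $J$ and $\xi_t$. Put

$$
L_t=J^{1/2}\Lambda_t,\qquad F_t=L_tL_t',\qquad v_t=J\xi_t,
$$

and define $L_*$ and $F_*$ in the same way. Write $\dot L_t=L_t-L_*$ and $\dot g_t=g_t-g_*$. Then

$$
\dot L_{t+1}=\phi\dot L_t+v_tg_t',\qquad \dot g_{t+1}=b\dot g_t+AL_t'F_t^{-\beta}\xi_t, \tag{A.6}
$$

and $L_tg_t=\bar L_t\bar g_t$ almost surely.

We regard the $\xi_t$ as inputs and $L_tg_t$ as the output. The main task is to show that the two models have the same $F_t$. After that, the argument is of the kind used for bilinear systems (D'Alessandro et al., 1974).

We use the following fact twice.

> (∗) If a real polynomial $D$ is positive on an interval and has a simple complex root, then $D^\beta$ is not a rational function on that interval.

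Indeed, its logarithmic derivative $\beta D'/D$ has residue $\beta\notin\mathbb Z$ at that root, whereas the logarithmic derivative of a rational function has integer residues.

*Step 1. Reduction to the starred starting values.*

Let $\omega_t=(L_t,g_t,\bar L_t,\bar g_t)$, and let $\omega_*$ be the corresponding vector of starred values. The inputs from time $t$ onward are i.i.d. and independent of $\omega_t$, and their support contains a neighborhood of zero.

By (A.6), $\omega_{t+1}-\omega_*$ is a linear contraction of $\omega_t-\omega_*$, of norm $\rho<1$, plus a term linear in $\xi_t$. For any $\eta>0$, this term has norm at most $\eta$ with positive conditional probability. Hence, with positive probability,

$$
|\omega_t-\omega_*|\le\rho^{t-1}|\omega_1-\omega_*|+\eta/(1-\rho).
$$

So $\omega_*$ is a limit of points in the supports of the $\omega_t$.

For fixed $j$, the difference between the two outputs at time $t+j$ is a function of $(\omega_t,\xi_t,\dots,\xi_{t+j-1})$ that does not depend on $t$. It is analytic near $(\omega_*,0,\dots,0)$, because $F_*$ and $\bar F_*$ are positive definite. It vanishes almost surely, and hence at the support points in that neighborhood. Passing to the limit, it vanishes at $\omega_*$ for all small inputs.

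From now on both systems start at their starred values at time $1$, and the inputs are deterministic. A quantity is *common* if it is the same function of the inputs near zero in both systems. By analyticity, such an identity extends to any ball around zero on which both sides are analytic. We have shown that the output is common.

*Step 2. The coefficients $b$ and $\phi$ are common.*

Apply one input $\xi_1$ followed by $k$ zeros. The part of the output that is linear in $\xi_1$ is

$$
\phi^k|g_*|^2J\xi_1+b^kL_*AL_*'F_*^{-\beta}\xi_1.
$$

Both coefficients are non-zero and $b\ne\phi$, so $\{\bar b,\bar\phi\}=\{b,\phi\}$.

More generally, apply arbitrary small inputs before time $t$, followed by $k$ zeros. The output is

$$
L_*g_*+\phi^k\,\dot L_tg_*+b^k\,L_*\dot g_t+(b\phi)^k\,\dot L_t\dot g_t. \tag{A.7}
$$

The four rates $1,\phi,b,b\phi$ are distinct, so the coefficient of each rate agrees in the two models.

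The coefficient of $\xi_2$ in $L_*\dot g_3$ is $K(v_1)$, where

$$
K(v)=L_*A(L_*+vg_*')'F(v)^{-\beta},\qquad F(v)=(L_*+vg_*')(L_*+vg_*')'.
$$

Put $w=F_*^{-1}L_*g_*$ and $\delta=|g_*|^2-w'L_*g_*$. The number $\delta$ is the squared distance from $g_*$ to the row space of $L_*$, so $\delta>0$ by Assumption 4. We have $F(v)=(I+vw')F_*(I+wv')+\delta vv'$, and therefore

$$
\det F(v)=Q(v)\det F_*,\qquad Q(v)=(1+w'v)^2+\delta\,v'F_*^{-1}v. \tag{A.8}
$$

The same formula holds in the competing model, with $\bar\delta\ge0$.

For $v\ne0$, the polynomial $\tau\mapsto Q(\tau v)$ has degree two and is positive on $\mathbb R$. It therefore has two simple non-real roots. Moreover,

$$
\det K(\tau v)=N(\tau)\,Q(\tau v)^{-\beta}, \tag{A.9}
$$

where $N$ is a real polynomial of degree at most one. We have $N(0)\ne0$ because $L_*AL_*'$ is positive definite. By (∗), $K$ is not a polynomial.

If $\bar\phi=b$, then (A.7) gives $L_*\dot g_3=(\bar L_3-\bar L_*)\bar g_*$. By (A.6), the right side is a polynomial in $(\xi_1,\xi_2)$, which is a contradiction. Thus $\bar b=b$ and $\bar\phi=\phi$.

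It follows from (A.7) that

$$
L_*g_*,\qquad \dot L_tg_*,\qquad L_*\dot g_t,\qquad \dot L_t\dot g_t \tag{A.10}
$$

are common. In particular, $K$ is common. The coefficient of $\xi_t$ in $\dot L_{t+1}g_*$ is $(g_t'g_*)J$, so $g_t'g_*$ is common. Taking $t=1$ shows that $|g_*|^2$ is common.

*Step 3. The matrix $F_*$ is common.*

Fix $v\ne0$ and equate the logarithmic derivatives of (A.9) in the two models. This is an identity between rational functions of $\tau$. The polynomials $N$ and $\bar N$ have only real roots. Hence both non-real roots of $Q(\tau v)$ are roots of $\bar Q(\tau v)$.

These two polynomials have degree at most two and equal $1$ at $\tau=0$, so $\bar Q=Q$. The linear terms in (A.8) give $\bar w=w$. Since $|g_*|^2$ and $L_*g_*$ are common, $\bar\delta=\delta>0$. The quadratic terms then give $\bar F_*=F_*$.

*Step 4. The quantities $|g_t|^2$ and $F_t$ are common for every $t$.*

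We argue by induction, the case $t=1$ being proved. Let $t\ge2$ and suppose that $|g_j|^2$ is common for $j<t$. From (A.6),

$$
\begin{aligned}
\dot L_{j+1}L_*'&=\phi\dot L_jL_*'+v_j(L_*g_j)',\\
\dot L_{j+1}\dot L_{j+1}'&=\phi^2\dot L_j\dot L_j'+\phi(\dot L_jg_j)v_j'+\phi v_j(\dot L_jg_j)'+|g_j|^2v_jv_j'.
\end{aligned}
$$

Together with (A.10), these recursions show that $\dot L_tL_*'$ and $\dot L_t\dot L_t'$ are common. By Step 3, so is the matrix polynomial

$$
F_t(\tau)=(L_*+\tau\dot L_t)(L_*+\tau\dot L_t)'.
$$

In particular, $F_t=F_t(1)$ is common.

Restrict $(\xi_1,\dots,\xi_{t-1})$ to a small ball on which both states at time $t$ are analytic and $F_t(\tau)$ is positive definite for $0\le\tau\le1$. Append $k$ zero inputs and then one further input $\xi$. The part of $\dot L_{t+k+1}\dot g_{t+k+1}$ that is linear in $\xi$ has coefficient

$$
\phi\,\tau\dot L_tA(L_*+\tau\dot L_t)'F_t(\tau)^{-\beta}
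+b\big(b^kg_*'\dot g_t+b^{2k}|\dot g_t|^2\big)J,\qquad \tau=\phi^k.
$$

By (A.10) and analyticity, this coefficient agrees in the two models on the whole ball, for every $k$. Subtract the two expressions and recall that $g_*'\dot g_t$ is common. We obtain

$$
M(\phi^k)\,F_t(\phi^k)^{-\beta}=b^{2k}\Delta\,J,\qquad k\ge0,
$$

where $M$ is a matrix polynomial and $\Delta=b\,(|\bar g_t|^2-|g_t|^2)$.

Suppose that $\Delta\ne0$ at some inputs. The function

$$
\chi(\tau)=\det M(\tau)\,[\det F_t(\tau)]^{-\beta}
$$

is analytic near zero and satisfies $\chi(\phi^k)=b^{2nk}\Delta^n\det J$. Let $j$ be its order of vanishing at zero. Letting $k\to\infty$ gives $b^{2n}=\phi^j$. The identity theorem then gives $\chi(\tau)=\tau^j\Delta^n\det J$. Thus $[\det F_t(\tau)]^\beta$ is rational, and (∗) shows that $\det F_t(\tau)$ has no simple root.

At the inputs $(0,\dots,0,\xi_{t-1})$ with $\xi_{t-1}\ne0$, however, $\det F_t(\tau)=Q(\tau v_{t-1})\det F_*$ has a simple root. By Rouché's theorem, this remains true for nearby inputs. So $\Delta=0$ on an open subset of the ball, and by analyticity on the whole ball. This completes the induction.

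*Step 5. Recovery of the parameters.*

Let $\mathcal S$ be the set of pairs $(z,\bar z)\in\mathbb R^r\times\mathbb R^r$ such that

$$
L_tz=\bar L_t\bar z\quad\text{and}\quad g_t'z=\bar g_t'\bar z
$$

for every $t$ and all sufficiently small inputs. Let $Z$ be the matrix obtained by appending the row $g_*'$ to $L_*$. Steps 2–4 show that $L_tL_*'$, $L_*g_t$, $L_tg_*$ and $g_t'g_*$ are common. Hence each pair of corresponding rows of $Z$ and $\bar Z$ belongs to $\mathcal S$.

Let $(z,\bar z)\in\mathcal S$. Comparing the coefficients of $\xi_t$ in $g_{t+1}'z=\bar g_{t+1}'\bar z$ gives

$$
F_t^{-\beta}L_tAz=\bar F_t^{-\beta}\bar L_t\bar A\bar z.
$$

By Step 4, $L_tAz=\bar L_t\bar A\bar z$ for every $t$. Comparing the coefficients of $\xi_t$ in this identity at time $t+1$ gives $g_t'Az=\bar g_t'\bar A\bar z$. Therefore $(Az,\bar A\bar z)\in\mathcal S$.

Iterating and taking $t=1$ yields $ZA^jZ'=\bar Z\bar A^j\bar Z'$ for all $j\ge0$. In terms of the columns $z_i$ of $Z$,

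$$
\sum_{i=1}^r a_i^j\,z_iz_i'=\sum_{i=1}^r\bar a_i^{\,j}\,\bar z_i\bar z_i',\qquad j\ge0.
$$

The $a_i$ are distinct and the $z_i$ are non-zero. By linear independence of geometric sequences, after relabeling we have $\bar a_i=a_i$ and $\bar z_i=\pm z_i$ for every $i$. Undoing the initial rescaling gives the stated relations. ∎
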